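# Minimax Optimal Kernel Machines for Current Status Data with an Arbitrary Censoring Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** With current status data one observes only whether a failure time exceeds a random monitoring time. Travis-Lumer and Goldberg estimated the conditional expectation of the failure time by a kernel machine. Their oracle inequalities require a censoring density that is bounded away from zero and is either known or smooth. We prove an oracle inequality for every censoring distribution, including discrete and singular ones. The distribution may be known and depend on the covariates, or be unknown and independent of them. We then show that the inequality is optimal. For every kernel whose diagonal is bounded above and away from zero, every censoring distribution and every sample size, it gives the minimax risk over arbitrary covariate distributions up to constants, with no logarithmic gap. We also obtain necessary and sufficient conditions for consistency and, in Sobolev spaces, for attaining the rate of uncensored regression.

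## 1. Introduction

Our aim is to determine how accurately the conditional expectation of a failure time can be learned from current status data, whatever the distribution of the monitoring time.

In a current status study each subject is examined once, at a time $C$, and the examination shows whether the failure time $T$ has passed. The usual theory assumes *positivity*: the density $g$ of $C$ is bounded away from zero on the range of $T$. This fails when examinations follow a calendar, when follow-up is limited, and when some ages are rarely sampled.

Travis-Lumer and Goldberg (2015) proposed a kernel machine for such data, the KM-CSD, built on the inverse weighting of van der Laan and Robins (1998). Under positivity they proved an oracle inequality for known $g$, and another for an unknown Hölder density that does not depend on the covariates. Their learning rates are slower than $n^{-1/2}$, and they asked what happens when positivity fails. For known $g$ the KM-CSD is kernel ridge regression with a bounded pseudo-response. Faster rates under positivity therefore follow from Caponnetto and De Vito (2007) and Steinwart, Hush and Scovel (2009), and we do not claim those rates as new.

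Several other works are close to ours. Lewbel, Linton and McFadden (2011) estimate conditional moments from data of this form. Efromovich (2024) attains the classical nonparametric rate, adaptively and with the sharp constant, under smoothness conditions on the nuisance functions. Wu and Zhou (2026) give rates for neural network sieves. For scalar parameters, unbounded inverse weights can slow the rate (Khan and Tamer, 2010; see also Mou et al., 2023). The minimax risk of a scalar linear functional is governed by a modulus of continuity, which is dual to a bias-variance problem (Donoho and Liu, 1991; Juditsky and Nemirovski, 2009; Polyanskiy and Wu, 2019, who include an application to interval censoring). To our knowledge, the minimax risk of the regression function under a general censoring distribution has not been determined.

We replace the weight $1/g$ by the solution of such a bias-variance problem, with the price of variance at each covariate value set by its ridge leverage. This has three consequences.

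1. The oracle inequality holds for every known censoring mechanism (Theorem 1).
2. It also holds for every unknown censoring distribution that is independent of the covariates, and no density is estimated (Theorem 2).
3. It is matched by a lower bound for each individual pair of a kernel and a censoring mechanism (Theorems 3 and 4).

Section 2 fixes notation and Section 3 defines the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. Computation, proofs and learning rates are in the Appendix.

## 2. Preliminaries

The data $D$ are $n\ge2$ independent copies $(Z_i,C_i,\Delta_i)$ of $(Z,C,\Delta)$, where $\Delta=\mathbf 1\{T\le C\}$. The covariate $Z$ has law $Q$ on a separable metric space $\mathcal Z$. The censoring mechanism is a Markov kernel $G=(G_z)_{z\in\mathcal Z}$, where $G_z$ is the law of $C$ given $Z=z$. We scale time so that the horizon is 1, and assume:

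**(A1)** $T$ and $C$ take values in $[0,1]$ and are independent given $Z$.

Let $P$ be the law of $(Z,C,T)$ and let $m(z)=E[T\mid Z=z]$. The risk $R_P(f)=E(T-f(Z))^2$ has minimum $R_P^*$, and $R_P(f)-R_P^*=\|f-m\|_Q^2$, where $\|\cdot\|_Q$ is the norm of $L_2(Q)$.

## 3. Kernel Machines for an Arbitrary Censoring Distribution

### 3.1 Kernels and Leverage

**(A2)** $\mathcal H$ is a separable reproducing kernel Hilbert space of a measurable kernel $k$ with $k(z,z)\le1$.

Write $k_z=k(z,\cdot)$ and $\Sigma=\int k_z\otimes k_z\,dQ(z)$, with eigenvalues $\mu_1\ge\mu_2\ge\cdots$. For $\lambda>0$ the *leverage* of $z$ is
$$N(z)=N_{Q,\lambda}(z)=\langle k_z,(\Sigma+\lambda)^{-1}k_z\rangle\le1/\lambda .$$
Its mean $\int N\,dQ=\sum_i\mu_i/(\mu_i+\lambda)$ is the usual effective dimension.

### 3.2 Pseudo-Responses and the Censoring Modulus

Let $G$ be a single law on $[0,1]$. For $a\in\mathbb R$ and $w\in L_2(G)$, put
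$$\phi(t)=a+\int_{[0,t)}w\,dG,\qquad b=\sup_{0\le t\le1}|\phi(t)-t|,\qquad v^2=\int w^2\,dG .$$
If $C\sim G$ is independent of $T$, the pseudo-response $a+w(C)(1-\Delta)$ has conditional mean $\phi(T)$ given $T$. Thus $b$ bounds its bias and $v^2$ bounds its variance.

**Definition 1.** The *censoring modulus* of $G$ is
$$\Psi_G(x)=\inf_{a,w}\{b^2+xv^2\},\qquad x>0. \tag{1}$$

As an infimum of affine functions with nonnegative coefficients, $\Psi_G$ is concave and nondecreasing. Moreover,
$$\Psi_G(tx)\le\max(1,t)\,\Psi_G(x),\qquad \frac{x}{1+4x}\le\Psi_G(x)\le\frac14. \tag{2}$$
For the last bound take $a=1/2$ and $w=0$. The lower bound follows from $1\le2b+|\phi(1)-\phi(0)|\le2b+v$ and the Cauchy–Schwarz inequality.

### 3.3 The Decision Function

Let $\ell=\lfloor n/2\rfloor$, so that $\ell\ge n/3$. Let $\hat N$ be the leverage function of the empirical law of $Z_{\ell+1},\dots,Z_{2\ell}$, and put $x(z)=(1+\hat N(z))/\ell$. Define a working censoring law $\hat G_z$ as follows.

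- *Case I:* $G$ is known. Take $\hat G_z=G_z$.
- *Case II:* $C$ is independent of $Z$ and its law is unknown. Take $\hat G_z=\mathbb G_\ell$, the empirical law of $C_1,\dots,C_\ell$.

Let $(a_z,w_z)$ be a measurable choice that attains $\Psi_{\hat G_z}(x(z))$ within a factor 2 (see Appendix A). Set
$$Y_i=a_{Z_i}+w_{Z_i}(C_i)(1-\Delta_i).$$
For a fixed offset $t_0\in[0,1]$, define
$$f_{D,\lambda}=\arg\min_{f\in\mathcal H}\ \lambda\|f\|_{\mathcal H}^2+\frac1\ell\sum_{i=1}^\ell\big(Y_i-t_0-f(Z_i)\big)^2,\qquad \hat m=t_0+f_{D,\lambda}. \tag{3}$$
The KM-CSD is (3) on the full sample with $t_0=0$, $a_z=0$ and $w_z=1/g(\cdot\mid z)$.

## 4. Theoretical Results

Throughout, $K$ and $c$ are positive absolute constants that may change between occurrences. The approximation error and the estimation error are
$$A_2(\lambda)=\inf_{f\in\mathcal H}\big\{\lambda\|f\|_{\mathcal H}^2+R_P(t_0+f)-R_P^*\big\},\qquad
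\Omega_n(Q,\lambda)=\int\Psi_{G_z}\Big(\frac{1+N_{Q,\lambda}(z)}{n}\Big)dQ(z).$$

### 4.1 Case I - The Censoring Distribution is Known

**Theorem 1.** *Assume (A1) and (A2), and let $G$ be any known censoring mechanism. For all $n\ge2$ and $\lambda\ge3/n$,*
$$E\big[\lambda\|f_{D,\lambda}\|_{\mathcal H}^2+R_P(\hat m)-R_P^*\big]-A_2(\lambda)\le K\Big\{\Omega_n(Q,\lambda)+\frac{A_2(\lambda)}{n\lambda}\Big\}. \tag{4}$$

The proof is in Appendix B.3. For $t_0=0$, the left side is the expectation of the quantity bounded in Theorem 1 of Travis-Lumer and Goldberg. Their bound does not tend to zero when $\lambda<3/n$.

### 4.2 Case II - The Censoring Distribution is Unknown

As in the second theorem of Travis-Lumer and Goldberg, $C$ is now independent of $Z$. We write $G$ for its law. The following comparison replaces density estimation.

**Lemma 1.** *For every law $G$ on $[0,1]$ and every $x\ge1/\ell$, we have $E\,\Psi_{\mathbb G_\ell}(x)\le6\Psi_G(x)$.*

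**Theorem 2.** *Assume (A1) and (A2), and let $C$ be independent of $Z$ with an arbitrary unknown law. Then the estimator of Case II satisfies (4) for all $n\ge2$ and $\lambda\ge3/n$.*

The proofs are in Appendices B.2 and B.3. The next two corollaries hold in both cases and are proved in Appendix B.4. The first needs no covering number condition.

**Corollary 1.** *Let $\mathcal H$ be dense in $L_2(Q)$, let $\lambda_n\to0$ and let $n\lambda_n\to\infty$. If $G_z$ has support $[0,1]$ for $Q$-almost every $z$, then $E R_P(\hat m)\to R_P^*$. If the support condition fails, no estimator is consistent for all laws with this $Q$ and $G$.*

The second gives exponential confidence by the median device of Nemirovski and Yudin (1983).

**Corollary 2.** *Let $\theta>0$, $J=\lceil32\theta\rceil$, $n'=\lfloor n/J\rfloor\ge2$ and $\lambda\ge3/n'$. Let $\tilde m$ be the pointwise median of the estimators computed on $J$ disjoint blocks of size $n'$. With probability at least $1-e^{-\theta}$,*
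$$\|\tilde m-m\|_Q\le A_2(\lambda)^{1/2}+K\Big\{\Omega_{n'}(Q,\lambda)+\frac{A_2(\lambda)}{n'\lambda}\Big\}^{1/2}.$$

### 4.3 Minimax Optimality

The lower bounds need one further assumption.

**(A3)** $k(z,z)\ge k_0>0$ for all $z$.

This holds for Gaussian and Matérn kernels, for every space that contains the constants, and for every universal kernel on a compact set.

Let $\mathcal P(k,G)$ be the set of laws that satisfy (A1), have censoring mechanism $G$, and have $m=\frac12+f$ $Q$-almost everywhere for some $f$ with $\|f\|_{\mathcal H}\le1$. The covariate law $Q$ is unrestricted. Define
$$\mathfrak M_n(k,G)=\inf_{\check m}\sup_{P\in\mathcal P(k,G)}E\big[R_P(\check m)-R_P^*\big],\qquad
\rho_n=\sup_Q\inf_{\lambda>0}\{\lambda+\Omega_n(Q,\lambda)\},$$
where $\check m$ ranges over all estimators, which may use $G$.

**Theorem 3.** *Assume (A2) and (A3). For every censoring mechanism $G$ and every $n\ge2$,*
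$$c\,k_0^3\,\rho_n\le\mathfrak M_n(k,G)\le K\rho_n .$$
*The estimator of Case I with $t_0=1/2$ and $\lambda=9\rho_n$ attains the upper bound.*

When $C$ is independent of $Z$, the roles of the kernel and the censoring separate. Define
$$\kappa_j=\inf_{\dim V<j}\ \sup_{z}\ \operatorname{dist}(k_z,V)^2,\qquad r_n(G)=\min_{1\le j\le n}\Big\{\frac{\kappa_j}{j}+\Psi_G\Big(\frac jn\Big)\Big\},$$
where $V$ ranges over subspaces of $\mathcal H$. The $\kappa_j$ are squared Kolmogorov widths. Takhanov (2026) uses these widths to bound the risk of uncensored kernel regression.

**Theorem 4.** *Assume (A2) and (A3), and let $C$ be independent of $Z$. For every law $G$ of $C$ and every $n\ge2$,*
$$c\,k_0^2\,r_n(G)\le\mathfrak M_n(k,G)\le K\,r_n(G).$$
*The estimator of Case II with $t_0=1/2$ and $\lambda=9r_n(\mathbb G_\ell)$ attains the upper bound for all $G$ simultaneously.*

Not knowing $G$ therefore costs at most a constant factor, however irregular $G$ is. The proofs are in Appendices B.5–B.7.

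## 5. Examples

Let $\mathcal Z=[0,1]^d$, and let $\mathcal H$ satisfy (A2) and be norm-equivalent to the Sobolev space $W^{s,2}$ with $s>d/2$. Without censoring the minimax rate is $n^{-2s/(2s+d)}$.

**Corollary 3.** *Let $C$ be independent of $Z$, with known or unknown law $G$.*

*(a) Let $g$ be the density of the absolutely continuous part of $G$. Then*
$$\mathfrak M_n\asymp n^{-2s/(2s+d)}\quad\text{if and only if}\quad\int_0^1\frac{dt}{g(t)}<\infty .$$

*(b) If $G$ has a density $g(t)\asymp|t-t_*|^\beta$, with $t_*\in[0,1]$ and $\beta\ge0$, then*
$$\mathfrak M_n\asymp\begin{cases}n^{-2s/(2s+d)},&\beta<1,\\ (n/\log n)^{-2s/(2s+d)},&\beta=1,\\ n^{-2s/((1+\beta)s+d)},&\beta>1.\end{cases}$$

*(c) If $G$ is uniform on the times $(i-\frac12)/J$, $i=1,\dots,J$, then $\mathfrak M_n\asymp n^{-2s/(2s+d)}+J^{-2}$, uniformly in $J$.*

By (a), an integrability condition replaces positivity exactly. By (c), order $n^{s/(2s+d)}$ equally spaced examination dates are necessary and sufficient for the uncensored rate. The proof is in Appendix C.

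## 6. Concluding Remarks

Censoring affects the minimax risk only through the modulus $\Psi$, up to constants. Three limitations remain. The constants are not sharp. The lower bounds concern the worst covariate law. The choice of $\lambda$ in Theorem 4 adapts to $G$ but not to the smoothness of $m$.

The independence assumption in Case II cannot simply be dropped, as an example in the manner of Robins and Ritov (1997) shows. Let $\chi=1$ on $[0,\frac12)$ and $\chi=-1$ on $[\frac12,1]$, and let $Q$ be uniform on a large finite set. For $t<1$, compare the law with $g=1$ and $P(T>t\mid z)=\frac12+\frac14\chi(t)$ to the laws
$$g(t\mid z)=1+\tfrac12\sigma_z\chi(t),\qquad P(T>t\mid z)=\tfrac7{16}+\big(\tfrac14+\tfrac18\sigma_z\big)\chi(t),$$
where the $\sigma_z$ are independent uniform signs. The regression functions are the constants $\frac12$ and $\frac7{16}$. After averaging over the signs, the two laws of the data agree on the event that no covariate value repeats. The probability of this event can be made arbitrarily close to 1. Hence no uniform rate exists for unknown covariate-dependent censoring without further structure, even under positivity.

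## Appendix

### A. Computation of the Decision Function

Suppose the working law is finitely supported, as it is in Case II. Let its atoms in $[0,1)$ be $c_1<\dots<c_J$, with masses $g_j$, and put $c_0=0$ and $c_{J+1}=1$. Then (1) is the quadratic program
$$\min_{b,y}\ b^2+x\sum_{j=1}^J\frac{(y_j-y_{j-1})^2}{g_j}\quad\text{subject to}\quad c_{j+1}-b\le y_j\le c_j+b,\quad 0\le j\le J,$$
with $a=y_0$ and $w(c_j)=(y_j-y_{j-1})/g_j$. The choice $y_j=c_j$ gives spacing weights of the kind used by Lewbel and Schennach (2007). Given the $Y_i$, (3) is ordinary kernel ridge regression.

For a general law, the objective in (1) is continuous on $\mathbb R\times L_2(G)$. The infimum may therefore be taken over rational $a$ and polynomials $w$ with rational coefficients. By left continuity, the supremum defining $b$ may be taken over rational $t$. So $\Psi$ is jointly measurable in $(G,x)$. Since $\Psi>0$, the first pair in a fixed enumeration with objective at most $2\Psi$ is a measurable choice.

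### B. Proofs

Write $\|f\|_\lambda^2=\|f\|_Q^2+\lambda\|f\|_{\mathcal H}^2$. The dual norm is given by $\|y\|_*^2=\langle y,(\Sigma+\lambda)^{-1}y\rangle$, so $N(z)=\|k_z\|_*^2$.

#### B.1 Two Lemmas on Ridge Regression

In this subsection $Z_1,\dots,Z_\ell$ are independent with law $Q$, and $\ell\lambda\ge1$. Put $k_i=k_{Z_i}$ and $S=\lambda+\ell^{-1}\sum_{i\le \ell}k_i\otimes k_i$. We adapt the exchangeability method of Mourtada and Rosasco (2022) to responses that are biased and not identically distributed.

**Lemma 2.** *For nonzero $y\in\mathcal H$, we have $E\langle y,S^{-1}y\rangle\le5\|y\|_*^2$ and $E\big[\langle y,S^{-1}y\rangle^{-1}\big]\le\|y\|_*^{-2}$.*

*Proof.* Take a further independent $Z'\sim Q$. Put $S_+=S+\ell^{-1}k_{Z'}\otimes k_{Z'}$, $u=S^{-1}y$ and $u_+=S_+^{-1}y$. The Sherman–Morrison formula gives $u(Z')=(1+h)u_+(Z')$, where $h=\ell^{-1}\langle k_{Z'},S^{-1}k_{Z'}\rangle\le1$. Since the $\ell+1$ points are exchangeable and $S_+\succeq S$,
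$$E\|u\|_Q^2\le4E\,u_+(Z')^2\le4E\langle u_+,S_+u_+\rangle\le4E\langle y,u\rangle .$$
Also $\lambda\|u\|_{\mathcal H}^2\le\langle y,u\rangle$. Hence
$$(E\langle y,u\rangle)^2\le\|y\|_*^2\,E\|u\|_\lambda^2\le5\|y\|_*^2\,E\langle y,u\rangle,$$
which is the first claim.

For the second, let $u_0=(\Sigma+\lambda)^{-1}y$. Then $\|y\|_*^4=\langle y,u_0\rangle^2\le\langle y,S^{-1}y\rangle\langle u_0,Su_0\rangle$, and $E\langle u_0,Su_0\rangle=\|y\|_*^2$. ∎

**Lemma 3.** *Let the pairs $(Z_i,Y_i)$, $i\le\ell$, be independent, with $EY_i^2<\infty$. Put*
$$\bar m(z)=\frac1\ell\sum_iE[Y_i\mid Z_i=z],\qquad V(z)=\frac1\ell\sum_iE[Y_i^2\mid Z_i=z],\qquad \hat f=S^{-1}\frac1\ell\sum_iY_ik_i .$$
*For $m_0\in L_2(Q)$, let $f_\lambda$ minimize $\lambda\|f\|_{\mathcal H}^2+\|f-m_0\|_Q^2$, with minimum value $A$. Then*
$$E\|\hat f-f_\lambda\|_\lambda^2\le K\Big\{\|\bar m-m_0\|_Q^2+\frac1\ell\int VN\,dQ+\frac A{\ell\lambda}\Big\}.$$

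*Proof.* Put $u=\hat f-f_\lambda$ and $r_i=Y_i-f_\lambda(Z_i)$. Then
$$Su=\xi:=\ell^{-1}\sum_ir_ik_i-\lambda f_\lambda .$$
Since $\lambda f_\lambda=\int(m_0-f_\lambda)(z)k_z\,dQ$, we have $E\xi=\int(\bar m-m_0)(z)k_z\,dQ$, and so $\|E\xi\|_*\le\|\bar m-m_0\|_Q$. By independence,
$$E\|\xi\|_*^2\le W:=\|\bar m-m_0\|_Q^2+\ell^{-2}\sum_iE[r_i^2N(Z_i)].$$

Let $S_i=S-\ell^{-1}k_i\otimes k_i$ and $u_i=S_i^{-1}(\xi-\ell^{-1}r_ik_i)$. Both are independent of $(Z_i,Y_i)$, and
$$u-u_i=\ell^{-1}(r_i-u(Z_i))S_i^{-1}k_i .$$
Put $h_i=\ell^{-1}\langle k_i,S_i^{-1}k_i\rangle\le1$. Because $\|S_i^{-1}k_i\|_{\mathcal H}^2\le\ell h_i/\lambda\le\ell^2h_i$, we get
$$\|u-u_i\|_\infty\le\sqrt{h_i}\,|r_i|+|u(Z_i)| .$$
Now $E\|u_i\|_Q^2=E\,u_i(Z_i)^2$. Passing from $u$ to $u_i$ and back by Minkowski's inequality gives
$$(E\|u\|_Q^2)^{1/2}\le3\big(E\,u(Z_i)^2\big)^{1/2}+2\big(E\,h_ir_i^2\big)^{1/2}.$$

For an independent $Z'\sim Q$ we have $2S_i\succeq S_i+\ell^{-1}k_{Z'}\otimes k_{Z'}$. Lemma 2 therefore gives $E[h_i\mid Z_i,Y_i]\le10N(Z_i)/\ell$. Square the last display, average over $i$, and add $\lambda E\|u\|_{\mathcal H}^2$:
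$$E\|u\|_\lambda^2\le18E\langle u,Su\rangle+80W\le18\big(W\,E\|u\|_\lambda^2\big)^{1/2}+80W .$$
The left side is finite, so it is at most $484W$. Finally,
$$\ell^{-1}\sum_iE[r_i^2\mid Z_i=z]\le V(z)+(\bar m-f_\lambda)^2(z).$$
The claim follows from $N\le1/\lambda$ and $\|\bar m-f_\lambda\|_Q^2\le2\|\bar m-m_0\|_Q^2+2A$. ∎

#### B.2 Proof of Lemma 1

Write $C_i=G^{-1}(U_i)$, where $G^{-1}$ is the quantile function and the $U_i$ are independent and uniform. Put $U_{(0)}=0$, $U_{(\ell+1)}=1$ and $I_j=[U_{(j)},U_{(j+1)}]$. Fix a pair $(a,w)$ for $G$, with its $\phi$, $b$ and $v$, and define
$$\psi(u)=a+\int_0^uw(G^{-1}(y))\,dy,\qquad X=\sum_{j=0}^\ell|I_j|\int_{I_j}(\psi')^2 .$$
Then $\phi(t)=\psi(G([0,t)))$ and $\int_0^1(\psi')^2=v^2$. The spacing that contains a given point has expected length at most $2/(\ell+1)$. Hence $EX\le2v^2/\ell$.

For $\mathbb G_\ell$, keep $a$ and give $C_{(j)}$ the weight $\ell\{\psi(U_{(j)})-\psi(U_{(j-1)})\}$. By Cauchy–Schwarz, the mean square of these weights is at most $\ell X$. Average the weights over tied observations, so that they define a function of time. This does not increase their mean square or change their sum over any set $\{j:C_{(j)}<t\}$.

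If exactly $j$ observations are smaller than $t$, the new pair has $\phi$-value $\psi(U_{(j)})$ at $t$. In that case $G([0,t))\in I_j$, so $|\psi(U_{(j)})-\phi(t)|\le\sqrt X$. The new bias is therefore at most $b+\sqrt X$. For $x\ge1/\ell$,
$$E\Psi_{\mathbb G_\ell}(x)\le2b^2+(2+x\ell)EX\le2b^2+6xv^2 .$$
Take the infimum over $(a,w)$. ∎

#### B.3 Proof of Theorems 1 and 2

Let $f_\lambda$ attain $A_2(\lambda)$. The regularized risk is quadratic, so the left side of (4) equals $E\|f_{D,\lambda}-f_\lambda\|_\lambda^2$.

Let $\mathcal C$ be the trivial $\sigma$-field in Case I and $\sigma(C_1,\dots,C_\ell)$ in Case II. In Case II, (A1) implies that $C$ is independent of $(Z,T)$. Condition on $\mathcal C$ and on $Z_{\ell+1},\dots,Z_{2\ell}$. In both cases the pairs $(Z_i,Y_i-t_0)$, $i\le\ell$, are then independent with $Z_i\sim Q$. We apply Lemma 3 to them, with $m_0=m-t_0$.

Let $\phi_z,b_z,v_z$ belong to $(a_z,w_z)$ and $\hat G_z$, and put $\hat\Psi(z)=\Psi_{\hat G_z}(x(z))$. In both cases
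$$\bar m(z)+t_0=a_z+\int w_z(t)P(T>t\mid Z=z)\,d\hat G_z(t)=\int\phi_z(t)\,P(T\in dt\mid Z=z).$$
Thus $(\bar m-m_0)^2(z)\le b_z^2\le2\hat\Psi(z)$.

Since $|a_z|\le b_z\le1$, we have $V(z)\le8+2v_z^2$. Also $1/\ell\le x(z)\le2$, so (2) gives $x(z)\le9\hat\Psi(z)$. Therefore $x(z)V(z)\le76\hat\Psi(z)$, and in particular $V$ is bounded.

Put $X_z=(1+\hat N(z))/(1+N(z))$. Then $N(z)/(\ell x(z))\le1/X_z$, and (2) gives
$$(\bar m-m_0)^2(z)+\frac{V(z)N(z)}\ell\le76\,(1+X_z^{-1})(1+X_z)\,\Psi_{\hat G_z}\Big(\frac{1+N(z)}\ell\Big).$$
By Lemma 2, $E[X_z\mid\mathcal C]\le5$ and $E[X_z^{-1}\mid\mathcal C]\le2$. (If $k_z=0$, then $X_z=1$.) Consequently
$$E\big[\|f_{D,\lambda}-f_\lambda\|_\lambda^2\,\big|\,\mathcal C\big]\le K\Big\{\int\Psi_{\hat G_z}\Big(\frac{1+N(z)}\ell\Big)dQ(z)+\frac{A_2(\lambda)}{\ell\lambda}\Big\}. \tag{5}$$
The argument also allows $\lambda\ge3/n$ to be $\mathcal C$-measurable.

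In Case I, (4) follows from (5), (2) and $\ell\ge n/3$. In Case II, first take expectations in (5) and apply Lemma 1 for each $z$. ∎

#### B.4 Proof of Corollaries 1 and 2

*Corollary 1.* Let a law $G$ have full support, and fix $J$. Take $a=0$ and $w=1/(JG(I_j))$ on $I_j=[(j-1)/J,j/J)$. Then $b\le1/J$ and $v<\infty$. Hence $\Psi_G(x)\to0$ as $x\to0$. Since $N\le1/\lambda_n$, dominated convergence gives $\Omega_n(Q,\lambda_n)\to0$. Density of $\mathcal H$ gives $A_2(\lambda_n)\to0$, and (4) applies.

If the support condition fails, there are rationals $t_1<t_2$ in $[0,1]$ such that $A=\{z:G_z([t_1,t_2])=0\}$ has positive $Q$-measure. The failure times $T=t_1$ and $T=t_1+(t_2-t_1)\mathbf 1_A(Z)$ give the same observations and different regression functions. ∎

*Corollary 2.* Let $B$ be the right side of (4) at sample size $n'$, and put $m_\lambda=t_0+f_\lambda$. Call block $j$ good if its estimator satisfies $\|\hat m_j-m_\lambda\|_Q^2\le8B$. By the first paragraph of B.3 and Markov's inequality, each block is good with probability at least $7/8$. By Hoeffding's inequality, at least $3J/4$ blocks are good with probability at least $1-e^{-J/32}$.

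At each $z$, at least $J/2$ of the values $\hat m_j(z)$ are as far from $m_\lambda(z)$ as the median is. On the event above, at least $J/4$ of these come from good blocks. So
$$(\tilde m-m_\lambda)^2\le\frac4J\sum_{j\text{ good}}(\hat m_j-m_\lambda)^2 .$$
Integrating gives $\|\tilde m-m_\lambda\|_Q^2\le32B$. Finally, $\|m_\lambda-m\|_Q^2\le A_2(\lambda)$. ∎

#### B.5 Two Lemmas for the Lower Bounds

The first lemma is a version of the duality between bias-variance problems and two-point bounds cited in the introduction.

**Lemma 4.** *Let $\delta>0$ and $\delta^2\le\Psi_G(x)$. There are laws $F_\epsilon$ on $[0,1]$, for $|\epsilon|\le1/4$, with mean $(1+\epsilon\delta)/2$ and the following property. If $P_\epsilon$ is the law of $(C,\Delta)$ for independent $C\sim G$ and $T\sim F_\epsilon$, then $\mathrm{KL}(P_\epsilon,P_{-\epsilon})\le22\epsilon^2x$.*

*Proof.* For a finite set $\mathcal T\subset[0,1]$ containing 0, consider the pairs $(a,w)$ with
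$$\max_{t\in\mathcal T}|\phi(t)-t|^2+xv^2\le\delta^2/4 .$$
They form a closed, bounded, convex subset of $\mathbb R\times L_2(G)$, which is weakly compact. These sets shrink as $\mathcal T$ grows. If all were nonempty they would have a common point, giving $\Psi_G(x)\le\delta^2/4$. So we may fix a $\mathcal T$ for which the set is empty.

Give $\mathbb R^{\mathcal T}\times L_2(G)$ the norm $(\|y\|_\infty^2+x\|w\|_{L_2(G)}^2)^{1/2}$. The point $((t)_{t\in\mathcal T},0)$ is at distance at least $\delta/2$ from the subspace of all $((\phi(t))_{t\in\mathcal T},w)$. The Hahn–Banach theorem gives a signed measure $\nu$ on $\mathcal T$ and $h\in L_2(G)$ with
$$\|\nu\|_1^2+\frac1x\int h^2dG\le1,\qquad\int t\,d\nu=\frac\delta2,\qquad\int\phi\,d\nu+\int wh\,dG=0\ \text{ for all }(a,w).$$
The last condition says that $\nu([0,1])=0$ and that $h(t)=-\nu((t,1])$ for $G$-almost every $t$.

Let $|\nu|'$ be the reflection of $|\nu|$ about $1/2$, and let $U$ be the uniform law on $\{0,1\}$. Put
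$$F_\epsilon=\tfrac14(|\nu|+|\nu|')+(1-\tfrac12\|\nu\|_1)U+\epsilon\nu .$$
This is a probability law with the stated mean and with mass at least $1/4$ at each endpoint. Hence $F_\epsilon((t,1])\in[\frac14,\frac34]$ for $t<1$. At $C=1$ we always have $\Delta=1$. Bounding the divergence of Bernoulli laws by the $\chi^2$ divergence gives
$$\mathrm{KL}(P_\epsilon,P_{-\epsilon})\le\tfrac{16}3\int(2\epsilon h)^2dG\le22\epsilon^2x .\qquad∎$$

Let $\mathcal X\subset\mathcal Z$ be finite, with invertible Gram matrix $\mathbf k_{\mathcal X}$. For $z\in\mathcal X$, let $u_z\in\mathcal H$ be the function of least norm that equals 1 at $z$ and 0 on the rest of $\mathcal X$. Then
$$\|u_z\|_{\mathcal H}^2=\frac{\det\mathbf k_{\mathcal X\setminus z}}{\det\mathbf k_{\mathcal X}}=\operatorname{dist}\big(k_z,\operatorname{span}\{k_y:y\in\mathcal X\setminus z\}\big)^{-2}. \tag{6}$$

**Lemma 5.** *Let $\mathcal X$ be such a set, and nonempty. For $z\in\mathcal X$, let $p_z,\delta_z>0$ satisfy $\delta_z^2\le\Psi_{G_z}(1/(np_z))$. Suppose that $\sum p_z\le M$ and $\sum\delta_z^2\|u_z\|_{\mathcal H}^2\le M$, where $M\ge1$. Then*
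$$\mathfrak M_n(k,G)\ge(32M)^{-2}\sum_{z\in\mathcal X}p_z\delta_z^2 .$$

*Proof.* We use Assouad's method (Tsybakov, 2009, Chapter 2). Put $\pi=\sum p_z$, $Q(\{z\})=p_z/\pi$, $\epsilon=\{\min(1,\pi)/(64M)\}^{1/2}$ and $\eta_z=\epsilon\delta_z/2$. For $\sigma\in\{-1,1\}^{\mathcal X}$, let $T$ given $Z=z$ have the law $F_{\sigma_z\epsilon}$ that Lemma 4 provides for $G_z$, $\delta_z$ and $x=1/(np_z)$. On $\mathcal X$ we then have $m=\frac12+f_\sigma$, where $f_\sigma=\sum\sigma_z\eta_zu_z$.

If two sign vectors differ only at $z$, the divergence between their sample laws is at most
$$n\,\frac{p_z}{\pi}\cdot\frac{22\epsilon^2}{np_z}\le\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. We also have $(y-\eta)^2+(y+\eta)^2\ge2\eta^2$ for all $y$. So the risk of any estimator, averaged over uniform $\sigma$, is at least $\Lambda/2$, where $\Lambda=\sum(p_z/\pi)\eta_z^2$.

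Clipping an estimator at $z$ to $[\frac12-\eta_z,\frac12+\eta_z]$ does not increase its loss. We may thus assume that its loss is at most $4\Lambda$. The average of $\|f_\sigma\|_{\mathcal H}^2$ is $\sum\eta_z^2\|u_z\|_{\mathcal H}^2\le1/256$. Hence the signs with $\|f_\sigma\|_{\mathcal H}>1$ contribute at most $\Lambda/64$ to the average risk. All other signs give laws in $\mathcal P(k,G)$. Therefore $\mathfrak M_n\ge\Lambda/4$, and the claim follows from $\min(1,\pi)/\pi\ge1/M$. ∎

#### B.6 Proof of Theorem 3

*Upper bound.* By (2), $1/(3n)\le\rho_n\le1/4$, so $\lambda=9\rho_n\ge3/n$. For each $Q$ there is $\lambda'$ with $\lambda'+\Omega_n(Q,\lambda')\le2\rho_n$. Since $\Omega_n(Q,\cdot)$ is nonincreasing, $\Omega_n(Q,\lambda)\le2\rho_n$. On $\mathcal P(k,G)$ we have $A_2(\lambda)\le\lambda$. Apply Theorem 1.

*Lower bound, step 1: reduction to a finite design.* Put $\lambda=\rho_n/8$, and choose $Q_0$ with $\Omega_n(Q_0,\lambda)>3\lambda$. Let $Q_j$ be the empirical laws of an independent sequence drawn from $Q_0$. Almost surely their covariance operators converge in Hilbert–Schmidt norm. So eventually $N_{Q_j,\lambda}\ge N_{Q_0,\lambda}/2$ everywhere. By (2) and the strong law, eventually $\Omega_n(Q_j,\lambda)\ge\lambda$. Fix such a finitely supported law $Q$, with masses $q_z>0$.

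By (A3), $N(z)\ge k_0/(1+\lambda)\ge k_0/2$, so $1+N\le3N/k_0$. By (2),
$$\sum_zq_z\Psi_{G_z}(N(z)/n)\ge\zeta:=k_0\lambda/3 .$$
Put $p_z=1/N(z)$. Scaling by a common factor, choose $\delta_z>0$ with
$$\delta_z^2\le\Psi_{G_z}\big(1/(np_z)\big),\qquad\sum_zq_z\delta_z^2=\zeta .$$
If $p_z\delta_z^2>\zeta$ for some $z$, apply Lemma 5 with $\mathcal X=\{z\}$ and $M=2/k_0$. This gives $\mathfrak M_n\ge(k_0/64)^2\zeta$, which suffices. From now on assume $p_z\delta_z^2\le\zeta$ for all $z$.

*Step 2: a random interpolation set.* Let $L$ be the matrix $(\sqrt{q_yq_z}\,k(y,z)/\lambda)_{y,z}$ on the support of $Q$. Draw a subset $\mathcal X$ with
$$\Pr(\mathcal X=A)=\det L_A/\det(I+L).$$
For any positive semidefinite $L$ this is a probability law, and $\Pr(A\subseteq\mathcal X)=\det\Pi_A$ with $\Pi=L(I+L)^{-1}$ (Kulesza and Taskar, 2012, Theorems 2.1 and 2.2).

Define $\Phi f=(\sqrt{q_z}f(z))_z$. Then $L=\Phi\Phi^*/\lambda$ and $\Sigma=\Phi^*\Phi$, so $\Pi=\Phi(\Sigma+\lambda)^{-1}\Phi^*$. This gives the familiar identity between inclusion probabilities and leverages,
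$$\Pr(z\in\mathcal X)=q_zN(z)=q_z/p_z .$$
For $y\ne z$, the inclusion indicators have covariance $-\Pi_{yz}^2\le0$. The Gram matrix of $\mathcal X$ is almost surely invertible, and (6) gives
$$E\big[\mathbf 1\{z\in\mathcal X\}\|u_z\|_{\mathcal H}^2\big]\le\frac{q_z}\lambda\sum_{A\ni z}\frac{\det L_{A\setminus z}}{\det(I+L)}\le\frac{q_z}\lambda .$$

*Step 3: a good realization.* By step 2,
$$E\sum_{z\in\mathcal X}p_z=1,\qquad E\sum_{z\in\mathcal X}\delta_z^2\|u_z\|_{\mathcal H}^2\le\frac\zeta\lambda\le1 .$$
Each of these sums exceeds 32 with probability at most $1/32$.

The variable $X=\zeta^{-1}\sum_{z\in\mathcal X}p_z\delta_z^2$ has mean 1. It is a sum of nonpositively correlated variables with values in $[0,1]$, so its variance is at most 1. The Paley–Zygmund inequality gives $\Pr(X\ge1/2)\ge1/8$.

Some realization therefore has $X\ge1/2$ and satisfies Lemma 5 with $M=32$. Thus $\mathfrak M_n\ge2^{-21}\zeta$, where $\zeta=k_0\rho_n/24$. ∎

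#### B.7 Proof of Theorem 4

*Upper bound.* By Ky Fan's principle, $\sum_{i\ge j}\mu_i\le\int\operatorname{dist}(k_z,V)^2dQ$ whenever $\dim V<j$. Hence, for every $Q$,
$$\sum_{i\ge j}\mu_i\le\kappa_j,\qquad 1+\int N\,dQ\le j+\kappa_j/\lambda. \tag{7}$$
The choice $\lambda=9r_n(\mathbb G_\ell)$ is $\mathcal C$-measurable, and is at least $3/n$ by (2). Let $j$ attain $r_n(\mathbb G_\ell)$. Then $\lambda\ge\kappa_j/j$, so $1+\int N\,dQ\le2j$. By Jensen's inequality, the integral in (5) is at most $\Psi_{\mathbb G_\ell}(6j/n)\le6r_n(\mathbb G_\ell)$. Since $A_2(\lambda)\le\lambda$, the conditional excess risk is at most $Kr_n(\mathbb G_\ell)$. By Lemma 1 and (2),
$$E\,r_n(\mathbb G_\ell)\le\min_{j\le n}\big\{\kappa_j/j+E\Psi_{\mathbb G_\ell}(3j/n)\big\}\le18\,r_n(G).$$

*Lower bound.* Let $j$ be the largest integer in $[1,n]$ with $\kappa_j/j\ge k_0\Psi_G(j/n)$. It exists because $\kappa_1\ge k_0$. If $j<n$, then $r_n(G)\le2\Psi_G((j+1)/n)\le4\Psi_G(j/n)$. If $j=n$, then $\kappa_n/n\le1\le5\Psi_G(1)$. In both cases $r_n(G)\le6\Psi_G(j/n)$.

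Since $\kappa_j>0$, some set of $j$ points has positive Gram determinant. Choose a set $\mathcal X$ of $j$ points whose Gram determinant is at least half the supremum. For $z\in\mathcal X$, let $V_z=\operatorname{span}\{k_y:y\in\mathcal X\setminus z\}$. Exchanging $z$ for any $y\in\mathcal Z$ shows that $\operatorname{dist}(k_y,V_z)^2\le2\operatorname{dist}(k_z,V_z)^2$. By (6), $\|u_z\|_{\mathcal H}^2\le2/\kappa_j$. Apply Lemma 5 with $p_z=1/j$, $\delta_z^2=\Psi_G(j/n)$ and $M=2/k_0$. ∎

### C. Learning Rates

In this appendix the implied constants may depend on the parameters of the assumptions.

**Theorem 5.** *In the setting of Theorem 1 or 2, suppose that $A_2(\lambda)\lesssim\lambda^\gamma$ and $\sup_z\Psi_{G_z}(x)\lesssim x^\alpha$, with $\gamma,\alpha\in(0,1]$. Suppose that the unit ball of $\mathcal H$ has supremum-norm metric entropy $\lesssim\varepsilon^{-2p}$, and put $\bar p=\min(p,1)$. For $\lambda=\max\{3/n,\ n^{-\alpha/(\gamma+\alpha\bar p)}\}$,*
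$$ER_P(\hat m)-R_P^*\lesssim n^{-\min\{\gamma,\ \alpha\gamma/(\gamma+\alpha\bar p)\}} .$$

Positivity gives $\alpha=1$, by taking $w=1/g$. The exponent is then $\gamma/\max(1,\gamma+\bar p)$. It exceeds the exponent $\gamma/\{(1+p)(2\gamma+1)\}$ of Travis-Lumer and Goldberg, and in Case II it needs no smoothness of $g$.

*Proof.* The unit ball of $\mathcal H$ contains an $i$-dimensional $L_2(Q)$ ball of radius $\sqrt{\mu_i}$. If $\mu_i>0$, covering it at radius $\sqrt{\mu_i}/2$ takes at least $2^i$ balls. So $\mu_i\lesssim i^{-1/p}$. Together with $N\le1/\lambda$, this gives $\int N\,dQ\lesssim\lambda^{-\bar p}$. By Jensen's inequality, $\Omega_n\lesssim(n\lambda^{\bar p})^{-\alpha}\le\lambda^\gamma$. Apply (4). ∎

*Proof of Corollary 3.* We use two standard facts about $W^{s,2}([0,1]^d)$.

- For uniform $Q$, $\mu_i\asymp i^{-2s/d}$ (Edmunds and Triebel, 1996).
- A function in the unit ball that vanishes on a regular grid of mesh $h$ has supremum norm $\lesssim h^{s-d/2}$ (Wu and Schaback, 1993; Wendland, 2005, Chapter 11). Equivalently, every $k_z$ is within this distance of the span of the kernel sections at the grid points.

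With (7), these give $\kappa_j\asymp j^{1-2s/d}$. Assumption (A3) holds because $\mathcal H$ contains the constants. By Theorem 4, uniformly in $G$,
$$\mathfrak M_n\asymp\min_{j\le n}\{j^{-2s/d}+\Psi_G(j/n)\}. \tag{8}$$
By (2), this is always $\gtrsim n^{-2s/(2s+d)}$.

(a) Suppose $\int dt/g<\infty$. Choose a Lebesgue null set that contains $\{g=0\}$ and carries the singular part of $G$. Take $a=0$, with $w=0$ on this set and $w=1/g$ elsewhere. Then $b=0$, so $\Psi_G(x)\le x\int dt/g$, and (8) gives the rate.

Conversely, suppose the rate holds. The minimizer in (8) then satisfies $j\gtrsim n^{d/(2s+d)}$. By monotonicity, $\Psi_G(x_n)\lesssim x_n$ along a sequence $x_n\asymp n^{-2s/(2s+d)}$. So there are pairs with $b_n\to0$ and $v_n$ bounded. A weak limit point $w\in L_2(G)$ of their weights satisfies $\int_{[0,t)}w\,dG=t$ for all $t\in[0,1]$. Hence $wg=1$ almost everywhere, and $\int dt/g=\int w^2g\,dt\le\int w^2dG<\infty$.

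(b) The case $\beta<1$ follows from (a). For the other cases, by (8) it suffices to show that, for small $x$,
$$\Psi_G(x)\asymp x\log(1/x)\quad(\beta=1),\qquad\Psi_G(x)\asymp x^{2/(1+\beta)}\quad(\beta>1).$$
Put $h=x^{1/(1+\beta)}$. For the upper bounds take $a=0$ and $w(t)=\mathbf 1\{|t-t_*|>h\}/g(t)$. Then $b\le2h$, and $v^2\lesssim\log(1/h)$ or $v^2\lesssim h^{1-\beta}$, respectively.

For the lower bounds, every pair $(a,w)$ and every interval $I=[t_1,t_2)\subset[0,1]$ satisfy
$$|I|\le2b+\Big(G(I)\int_Iw^2dG\Big)^{1/2}. \tag{9}$$
If $\beta>1$, take $I$ of length $h$ with endpoint $t_*$. Then $G(I)\lesssim x$, so $h^2\lesssim b^2+xv^2$.

If $\beta=1$, we may assume $b\le x^{1/4}$, since otherwise $b^2\gtrsim x\log(1/x)$. There are $\gtrsim\log(1/x)$ disjoint intervals whose length is at least $4x^{1/4}$ and equals their distance from $t_*$. Each has $G(I)\lesssim|I|^2$, so (9) gives $\int_Iw^2dG\gtrsim1$. Hence $v^2\gtrsim\log(1/x)$.

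(c) The pair $a=0$, $w=1$ gives $\Psi_G(x)\le(2J)^{-2}+x$. Inequality (9) with $I=[0,1/(2J))$ gives $b\ge1/(4J)$ for every pair. With (2), $\Psi_G(x)\asymp J^{-2}+x$ for $x\le1$. Apply (8). ∎
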